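# A second-order regularized Euclidean residual algorithm of complexity $O(\epsilon^{-4/3})$ for smooth nonlinear least-squares, and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellavia, Cartis, Gould, Morini and Toint (2010) asked for a Newton variant of the Regularized Euclidean Residual method that can handle negative curvature and nonzero residuals. Such a variant is proposed here. Each iteration uses a bounded number of matrix factorizations and of evaluations of the residual $F$, its Jacobian and a weighted sum of the Hessians of its components. Suppose that the second derivative of $F$ is bounded by $L_1$ and that its $\nu$-th derivative is $L_\nu$-Lipschitz continuous, with $\nu=2$ or $3$. From an initial residual norm $r_0$, the method finds a point where $\|F\|\le\epsilon_F$, or where the gradient of $\|F\|$ has norm at most $\epsilon$, in

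$$O\Big(L_\nu^{1/\nu}r_0\,\epsilon^{-(\nu+1)/\nu}+(L_1r_0/\epsilon^2)^{2/3}\Big)$$

iterations, plus an additive logarithmic term. No rank assumption or knowledge of the constants is needed, and the norm of the Jacobian enters only through a double logarithm. For $\nu=3$ this improves the $O(\epsilon^{-3/2})$ bound of cubic regularisation to $O(\epsilon^{-4/3})$ without evaluating third derivatives. For small tolerances and large dimension, both terms are shown to be necessary for every deterministic or randomized method using the same information. The second is necessary even when $F$ is quadratic.

**Keywords:** Nonlinear least-squares, Newton's method, regularisation, evaluation complexity, lower bounds.

## 1 Introduction

Given a smooth function $F:\mathbb R^n\to\mathbb R^m$ with Jacobian $J$, we consider the nonlinear least-squares problem

$$\min_{x\in\mathbb R^n} f(x)\stackrel{\rm def}{=}\tfrac12\|F(x)\|^2. \tag{1.1}$$

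Writing $S(x,u)=\sum_iu_i\nabla^2F_i(x)$, the gradient and Hessian of $f$ are

$$g(x)=J(x)^TF(x),\qquad H(x)=J(x)^TJ(x)+S(x,F(x)).$$

Following Cartis, Gould and Toint (2013), we call $x$ an *approximate solution* if

$$\|F(x)\|\le\epsilon_F\quad\text{or}\quad\|g(x)\|\le\epsilon\|F(x)\|. \tag{1.2}$$

The second condition bounds the gradient of the unsquared residual $\|F\|$.

Nesterov (2007) proposed to minimize, at each iteration, the model $\|F+Jp\|+\sigma\|p\|^2$. If $J$ is $L_1$-Lipschitz continuous and $r_0=\|F(x_0)\|$, the complexity of his method is governed by

$$Q\stackrel{\rm def}{=}L_1r_0/\epsilon^2,$$

and does not involve the size of $J$. Yudin and Gasnikov (2026) proved that order $Q$ cannot be improved for Gauss-Newton methods under this smoothness assumption. Bellavia et al. (2010) developed Nesterov's idea into the adaptive Regularized Euclidean Residual (RER) algorithm. They observed that it can be slow when the optimal residual is nonzero, and left open the design of a full Newton version.

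Existing higher-order approaches are of two kinds. Cubic regularisation (Nesterov and Polyak, 2006) applied to $f$ has tractable subproblems and reaches (1.2) in $O(\epsilon^{-3/2})$ iterations (Cartis et al., 2013). Its constant depends on the Lipschitz constant of $H$, and hence on $\|J\|$. Tensor methods instead expand each $F_i$ to second or higher order (Gould, Rees and Scott, 2019, Nabou and Necoara, 2024), or expand $f$ to third order, which gives $O(\epsilon^{-4/3})$ evaluations (Birgin et al., 2017). They require third-order tensors, and their subproblems are nonconvex polynomial problems that need an iterative solver of their own (see Cartis and Zhu, 2023). Hinder (2018) obtained order $\epsilon^{-4/3}$ for general minimization with a randomized cutting-plane method, whose iteration count grows with the dimension.

In this paper, we determine what can be achieved with the information used by Newton's method, namely $F$, $J$ and $S(x,u)$. Suppose that the $\nu$-th derivative of $F$ is also Lipschitz continuous, with constant $L_\nu$ and $\nu\in\{2,3\}$, and let

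$$N\stackrel{\rm def}{=}L_\nu^{1/\nu}r_0\,\epsilon^{-(\nu+1)/\nu}.$$

We describe an algorithm that needs $O(N+Q^{2/3})$ iterations, up to an additive logarithmic term (Theorem 3.4). We then show that order $N+Q^{2/3}$ is a lower bound in high dimension, provided $\epsilon_F<r_0/2$ and $N\le Q$ (Theorem 4.4). The last condition holds for all small $\epsilon$. For quadratic $F$ we have $N=0$, and the complexity is of order $Q^{2/3}$. For $\nu=3$ it is of order $\epsilon^{-4/3}$, and further smoothness does not help. The upper bound also applies to general unconstrained minimization (Corollary 3.5). We know of no earlier method that attains order $\epsilon^{-4/3}$, for either problem, with a dimension-free number of Hessian evaluations and factorizations.

The algorithm rests on the fact that a cubic term is odd. If it is large enough to spoil a Newton step, it also produces a large decrease in some nearby direction, and two consecutive Hessians reveal that direction. Only the terms beyond the cubic one restrict the step, and for (1.1) these can be bounded independently of $\|J\|$.

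Several ingredients come from earlier work. Cancelling cubic terms by pairs of opposite steps, and exploiting the failure of a convex analysis, are ideas of Carmon, Duchi, Hinder and Sidford (2017). Anandkumar and Ge (2016) used cubic terms to leave degenerate saddle points. For convex problems, Nesterov (2021) reached third-order rates with second-order information, because convexity limits the third derivative. Our lower bound uses a chain, as in Carmon, Duchi, Hinder and Sidford (2020), and a masking by Gaussian noise inspired by Simchowitz, El Alaoui and Recht (2018).

Section 2 presents the method, and Section 3 analyzes its complexity. Section 4 proves the lower bound. Conclusions are drawn in Section 5.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map, and $C$ denotes an absolute constant whose value may change. Arithmetic is exact.

## 2 The method

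At a point $z$ with $r=\|F(z)\|>0$, consider the model

$$m(p)=\frac{r^2+\|F(z)+J(z)p\|^2+p^TS(z,F(z))p}{2r}+\frac\sigma2\|p\|^2.$$

Without the term in $S$, this is a quadratic overestimate of Nesterov's model. Its stationarity condition is $(H(z)+\sigma rI)p=-g(z)$. We write $\sigma=\epsilon/s$, where the length $s$ is adapted by the algorithm.

The algorithm proceeds in *stages*. During a stage, $z$ and $s$ are fixed, and we set

$$\lambda=\frac{\epsilon r}{s},\qquad D=\lambda s^2=\epsilon rs,\qquad \phi(y)=f(y)+\frac\lambda2\|y-z\|^2,\qquad A(y)=H(y)+\lambda I. \tag{2.1}$$

The stage applies Newton's method to $\phi$ and aims to decrease $f$ by a multiple of $D$. When $A(y)$ is positive definite, we define a local norm, the Newton step and its length by

$$|p|_y=\sqrt{p^TA(y)p/D},\qquad d(y)=-A(y)^{-1}\nabla\phi(y),\qquad\delta(y)=|d(y)|_y.$$

We use the constants $\bar\delta=2^{-10}$ and $c_0=\bar\delta^2/8$, which have not been optimized.

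> **Algorithm 2.1: Second-order RER algorithm**
>
> An initial point $x_0$ and tolerances $\epsilon,\epsilon_F>0$ are given. Set $s_0=\|F(x_0)\|/\epsilon$.
>
> For $k=0,1,\ldots$ until $\|F(x_k)\|\le\epsilon_F$, perform the following stage with $z=x_k$ and $s=s_k$.
>
> **Step 1:** Set $j=0$ and $y_0=z$. If there is $v$ with $\|v\|=s$ and $v^TH(z)v<-D/4$, set $\mathcal X=\{z\pm v\}$ and go to Step 6.
>
> **Step 2:** If $\|F(y_j)\|\le r/2$, set $x_{k+1}=y_j$, $s_{k+1}=s$ and end the stage, which is called *halving*. Otherwise, if $\|g(y_j)\|\le\epsilon\|F(y_j)\|$, terminate with $y_j$.
>
> **Step 3:** Compute $d_j=d(y_j)$, $\delta_j=\delta(y_j)$ and $\hat d=d_j/\delta_j$. If $\delta_j>\bar\delta$, set $t=\frac12\min(\delta_j,1)$ and $\mathcal X=\{y_j+t\hat d,\ y_j-2t\hat d\}$, and go to Step 6.
>
> **Step 4:** Set $y^+=y_j+d_j$. If there is $w$ with $|w|_{y_j}=1$ and
> $$|w^T(H(y^+)-H(y_j))w|>\sqrt{\delta_j}\,D,$$
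> set $\mathcal X=\{y_j\pm\hat d,\ y_j\pm(\hat d+w),\ y_j\pm(\hat d-w)\}$ and go to Step 6.
>
> **Step 5:** If $\phi(y^+)\le\phi(y_j)$ and $\delta(y^+)\le\delta_j^{3/2}$, set $y_{j+1}=y^+$, increase $j$ by one and go to Step 2. Otherwise set $\mathcal X=\emptyset$.
>
> **Step 6:** If some $\hat x\in\mathcal X$ satisfies
> $$f(\hat x)\le f(z)-c_0(j+1)D, \tag{2.2}$$
> the stage is *successful*: set $x_{k+1}=\hat x$ and $s_{k+1}=s$. Otherwise it is *unsuccessful*: set $x_{k+1}=z$ and $s_{k+1}=s/2$.

Each value of $j$ in each stage counts as one *iteration*. Steps 1 and 4 ask whether the matrices

$$H(z)+\tfrac14\lambda I\quad\text{and}\quad\sqrt{\delta_j}A(y_j)\pm(H(y^+)-H(y_j))$$

are positive semidefinite. Symmetric Gaussian elimination answers this question, and supplies $v$ or $w$ if the answer is negative. An iteration therefore costs a bounded number of evaluations and $O(mn^2+n^3)$ arithmetic operations.

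The following properties show that the algorithm is well defined. They only require $F$ to be twice continuously differentiable.

**Lemma 2.1** *Every inner iterate $y_j$ at which Step 2 is entered satisfies*

$$\|F(y_j)\|\le r,\qquad A(y_j)\succeq\tfrac12\lambda I,\qquad\|y_j-z\|\le s/8. \tag{2.3}$$

*If $j\ge1$, or if Step 4 is entered, then $\delta(y_j)\le\bar\delta^{(3/2)^j}$. Step 3 is not entered if*

$$16\,\delta(y_j)^2\|A(y_j)\|\le\lambda. \tag{2.4}$$

*Every point of $\mathcal X$ lies within distance $3s$ of $z$.*

**Proof.** The bound on $\delta(y_j)$ follows from Steps 3 and 5. It implies that $\delta_i^{-1/2}\ge32\cdot2^i$ whenever Step 4 is entered, so that $\sum_{i<j}\sqrt{\delta_i}\le1/16$.

Step 1 ensures that $A(z)\succeq\frac34\lambda I$, and Step 4 that $A(y_{i+1})\succeq(1-\sqrt{\delta_i})A(y_i)$. Hence $A(y_j)\succeq\frac12\lambda I$, and therefore $\|p\|\le\sqrt2s|p|_{y_j}$ for all $p$. This gives the bounds on $\|y_j-z\|$ and on the points of $\mathcal X$. Moreover, $f(y_j)\le\phi(y_j)\le\phi(z)=f(z)$.

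Finally, (2.4) yields

$$\|\nabla\phi(y_j)\|^2\le\|A(y_j)\|D\,\delta(y_j)^2\le(\epsilon r/4)^2.$$

Thus $\|g(y_j)\|\le\epsilon r/4+\lambda s/8<\epsilon r/2$, and one of the two tests of Step 2 is met. In particular, $\delta_j>0$ in Step 3. □

## 3 Global Complexity Analysis

We now state our assumptions on $F$.

**Assumption 3.1** *For $\nu=2$ or $\nu=3$, the function $F$ is $\nu$ times differentiable on $\mathbb R^n$, its $\nu$-th derivative is Lipschitz continuous with constant $L_\nu\ge0$, and $\|F''(x)\|\le L_1$ for all $x$.*

Under this assumption $F''$ is Lipschitz continuous, with constant $L=L_2$ if $\nu=2$ and $L=2\sqrt{L_1L_3}$ if $\nu=3$. Indeed, in the second case Taylor's theorem gives $\|F'''(x)\|\le2L_1/t+L_3t/2$ for every $t>0$.

The relevant length at residual level $r$ is

$$s_*(r)\stackrel{\rm def}{=}\theta\min\left[\Big(\frac{\epsilon r}{L_1^2}\Big)^{1/3},\ \Big(\frac\epsilon{L_\nu}\Big)^{1/\nu},\ \frac r\epsilon\right],\qquad\theta=\frac1{128}, \tag{3.1}$$

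where a fraction with zero denominator is $+\infty$. Note that $s_*$ is nondecreasing. We first show that the Hessian is nearly affine at this scale, however large the Jacobian may be.

**Lemma 3.1** *Suppose that Assumption 3.1 holds, that $s\le s_*(r)$ and that $\|F(y)\|\le r$. Let*

$$G=\sqrt{\lambda+L_1r},\qquad\|p\|_\circ=\max\left[\frac{\|p\|}s,\ \frac{\|J(y)p\|}{Gs}\right].$$

*Then there is a symmetric trilinear form $\tau$ such that, for all $w$ and all $p$ with $\|p\|_\circ\le3$,*

$$\left|\frac{w^T(H(y+p)-H(y))w}{D}-\tau[p,w,w]\right|\le\tfrac14\|p\|_\circ\|w\|_\circ^2. \tag{3.2}$$

**Proof.** Write $F=F(y)$, $J=J(y)$ and $B=F''(y)$. Let $B'=F'''(y)$ if $\nu=3$ and $B'=0$ if $\nu=2$. Define $\tau$ by

$$D\,\tau[p,v,w]=\langle Jp,B[v,w]\rangle+\langle Jv,B[p,w]\rangle+\langle Jw,B[p,v]\rangle+\langle F,B'[p,v,w]\rangle.$$

By Taylor's theorem,

$$\begin{aligned}
J(y+p)w&=Jw+a,& a&=B[p,w]+a',\\
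F''(y+p)[w,w]&=B[w,w]+c,& c&=B'[p,w,w]+c',\\
F(y+p)&=F+Jp+b,
\end{aligned}$$

where

$$\|a\|\le L_1\|p\|\|w\|,\qquad\|a'\|\le\tfrac12L\|p\|^2\|w\|,\qquad\|b\|\le\tfrac12L_1\|p\|^2,$$

$$\|c\|\le L\|p\|\|w\|^2,\qquad\|c'\|\le L_\nu\|p\|^{\nu-1}\|w\|^2.$$

Substituting in the definition of $H$, we find that $w^T(H(y+p)-H(y))w-D\tau[p,w,w]$ equals

$$2\langle Jw,a'\rangle+\langle Jp,c\rangle+\|a\|^2+\langle b,F''(y+p)[w,w]\rangle+\langle F,c'\rangle.$$

Since $\|p\|_\circ\le3$, the modulus of this expression is at most

$$3\left(2GLs^4+\tfrac32L_1^2s^4+rL_\nu s^{\nu+1}\right)\|p\|_\circ\|w\|_\circ^2. \tag{3.3}$$

Now (3.1) implies that

$$L_1^2s^4\le\theta D,\qquad rL_\nu s^{\nu+1}\le\theta D,\qquad D\le\theta r^2,$$

and hence that $L_1s^2\le\theta r$. It remains to bound $GLs^4$, for which we use $(Gs)^2=D+L_1rs^2$. If $\nu=2$, then $Gs\le r$ and $GLs^4\le rL_2s^3\le\theta D$. If $\nu=3$, then

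$$(GLs^4)^2=4(D+L_1rs^2)\,L_1s^2\cdot L_3s^4\le4\cdot2\theta Dr\cdot\frac{\theta D}r=8\theta^2D^2.$$

In both cases $GLs^4\le3\theta D$. The coefficient in (3.3) is thus at most $26\theta D\le D/4$. □

The form $\tau$ may be large, and the algorithm never computes it. We abbreviate $\tau[p,p,p]$ to $\tau(p)$, and express Lemma 3.1 in the local norm.

**Lemma 3.2** *Suppose in addition that $A(y)\succeq\frac12\lambda I$. Write $|\cdot|$ for $|\cdot|_y$, and $\langle\cdot,\cdot\rangle_y$ for the associated inner product. Then*

$$\psi(p)\stackrel{\rm def}{=}\frac{\phi(y+p)-\phi(y)}D=-\langle d(y),p\rangle_y+\tfrac12|p|^2+\tfrac16\tau(p)+\varrho(p), \tag{3.4}$$

*where, for $|p|\le2$ and all $v,w$,*

$$|\varrho''(p)[v,w]|\le|p||v||w|,\qquad|\varrho'(p)[w]|\le\tfrac12|p|^2|w|,\qquad|\varrho(p)|\le\tfrac16|p|^3. \tag{3.5}$$

**Proof.** We have $\|p\|^2\le2s^2|p|^2$ and

$$\|J(y)p\|^2\le p^TH(y)p+L_1r\|p\|^2\le2G^2s^2|p|^2,$$

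so that $\|p\|_\circ\le\sqrt2|p|$. The left-hand side of (3.2) is $|\varrho''(p)[w,w]|$. This proves the first bound for $v=w$, and hence for all $v,w$, since the norm of a symmetric bilinear form is attained on the diagonal. The other two bounds follow by integration, because $\varrho$ and $\varrho'$ vanish at zero. □

We next show that each of the ways in which Newton's method can be interrupted produces a decrease.

**Lemma 3.3** *Suppose that Assumption 3.1 holds. Then a stage with $s\le s_*(r)$ is not unsuccessful.*

**Proof.** Suppose first that $\mathcal X$ is set in Step 1. Then $\|J(z)v\|^2\le L_1rs^2$, so $\|v\|_\circ=1$. Integrating (3.2) along $v$ and along $-v$, the cubic terms cancel, and

$$\tfrac12\big(f(z+v)+f(z-v)\big)-f(z)\le-\frac D8+\frac D{24}.$$

Thus (2.2) holds for one of the two points.

In the other cases, Lemma 3.2 applies at $y=y_j$ because of (2.3). Write $d=d_j$ and $\delta=\delta_j$. Since

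$$f(y+p)\le\phi(y+p)\le f(z)+D\psi(p),$$

the point $y+p$ satisfies (2.2) whenever $\psi(p)\le-c_0(j+1)$.

Suppose that $\mathcal X$ is set in Step 3. Then $j=0$ by Lemma 2.1. The cubic terms again cancel in

$$\frac{8\psi(t\hat d)+\psi(-2t\hat d)}9\le-\tfrac23\delta t+\tfrac23t^2+\tfrac8{27}t^3\le-\tfrac12t^2\le-c_0,$$

where we used $\delta\ge2t$ and $\bar\delta/2\le t\le1/2$. The stage is therefore successful.

Suppose that $\mathcal X$ is set in Step 4. Then (3.5) gives $|\tau[d,w,w]|\ge\sqrt\delta-\delta$, that is, $|\tau[\hat d,w,w]|\ge\delta^{-1/2}-1$. The identity

$$\tau(\hat d+w)+\tau(\hat d-w)-2\tau(\hat d)=6\tau[\hat d,w,w]$$

and the oddness of $\tau$ show that some $y+p\in\mathcal X$ has $\tau(p)\le-\frac32(\delta^{-1/2}-1)$. As $|p|\le2$ and $\delta^{-1/2}\ge32(j+1)$, we obtain that

$$\psi(p)\le2\delta+2-\tfrac14(\delta^{-1/2}-1)+\tfrac43\le4-\tfrac14\delta^{-1/2}\le-4(j+1).$$

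The stage is again successful.

It remains to show that the tests of Step 5 are met whenever that step is reached. In this case no $w$ was found in Step 4. By (3.5), the bilinear form $\tau[d,\cdot,\cdot]$ then has local norm at most $\sqrt\delta+\delta$. Hence

$$\psi(d)\le-\tfrac12\delta^2+\tfrac16\delta^2(\sqrt\delta+\delta)+\tfrac16\delta^3\le0.$$

Moreover, $\psi'(d)=\frac12\tau[d,d,\cdot]+\varrho'(d)$, and taking dual norms gives

$$\big(\nabla\phi(y^+)^TA(y)^{-1}\nabla\phi(y^+)/D\big)^{1/2}\le\tfrac12\delta^{3/2}+\delta^2\le\tfrac{17}{32}\delta^{3/2}.$$

Since $A(y^+)\succeq\frac{31}{32}A(y)$, we conclude that $\delta(y^+)\le\delta^{3/2}$. □

We may now prove our main upper bound.

**Theorem 3.4** *Suppose that Assumption 3.1 holds and that $r_0=\|F(x_0)\|>\epsilon_F$. Let $\Delta=r_0-\inf\|F\|$ and $\Lambda=4+Q+N+r_0/\epsilon_F$. Then Algorithm 2.1 returns a point $x$ satisfying (1.2) and $\|F(x)\|\le r_0$ after at most*

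$$C\left[\frac\Delta{r_0}\big(N+Q^{2/3}\big)+\log\Lambda\,\log\log\Big(\Lambda+\frac{\|J(x_0)\|}\epsilon\Big)\right] \tag{3.6}$$

*iterations. If $\|F(x)\|>\epsilon_F$, then also*

$$\frac{\lambda_{\min}(H(x))}{\|F(x)\|}\ge-256\max\left[\frac{(L_1\epsilon)^{2/3}}{\|F(x)\|^{1/3}},\ L_\nu^{1/\nu}\epsilon^{(\nu-1)/\nu},\ \frac{\epsilon^2}{\|F(x)\|}\right]. \tag{3.7}$$

**Proof.** The sequence $r_k=\|F(x_k)\|$ is non-increasing, and $s_0\ge s_*(r_0)$. By Lemma 3.3 and the monotonicity of $s_*$,

$$s_k\ge\tfrac12s_*(r_k)\quad\text{for all }k. \tag{3.8}$$

Since

$$\frac{s_0}{s_*(\epsilon_F)}=\frac1\theta\max\left[Q^{2/3}\Big(\frac{r_0}{\epsilon_F}\Big)^{1/3},\ N,\ \frac{r_0}{\epsilon_F}\right]\le\frac\Lambda\theta,$$

there are at most $C\log\Lambda$ unsuccessful stages. The same bound clearly holds for halving stages.

Consider a successful stage that ends with $j=j_k$ and $r_{k+1}>\epsilon_F$. From (2.2) and $r_k^2-r_{k+1}^2\le2r_k(r_k-r_{k+1})$, we deduce that $r_k-r_{k+1}\ge c_0(j_k+1)\epsilon s_k$. Then (3.8) gives

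$$j_k+1\le\frac2{c_0}\int_{r_{k+1}}^{r_k}\frac{dr}{\epsilon s_*(r)}.$$

The total number of iterations in all such stages is therefore at most

$$C\int_{\max(\epsilon_F,\,r_0-\Delta)}^{r_0}\left(\frac{L_1^{2/3}}{\epsilon^{4/3}r^{1/3}}+\frac N{r_0}+\frac1r\right)dr\le C\left[\frac\Delta{r_0}\big(Q^{2/3}+N\big)+\log\Lambda\right], \tag{3.9}$$

where we used $1-t^{2/3}\le1-t$ for $t\in[0,1]$.

At most $C\log\Lambda$ stages are not covered by (3.9), including the last one, and we now bound their length. The estimates above show that the stage index never exceeds $C\Lambda$. Each stage moves by at most $3s_0$, and $L_1s_0=\epsilon Q$. Thus every inner iterate satisfies

$$\|J(y_j)\|\le\|J(x_0)\|+C\epsilon\Lambda^2.$$

Since $\|A(y_j)\|\le\|J(y_j)\|^2+L_1r_0+\lambda$ and $\lambda\ge\epsilon^2\epsilon_F/r_0$, it follows that

$$\|A(y_j)\|/\lambda\le C\big(\Lambda+\|J(x_0)\|/\epsilon\big)^5.$$

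By Lemma 2.1, $\delta(y_j)$ decreases doubly exponentially, and the stage ends at the latest when (2.4) holds. Every stage therefore has at most $C\log\log(\Lambda+\|J(x_0)\|/\epsilon)$ iterations. This proves (3.6).

If $\|F(x)\|>\epsilon_F$, termination occurred in Step 2 with $r_k/2<\|F(x)\|\le r_k$. Then (2.3) gives $\lambda_{\min}(H(x))\ge-\epsilon\|F(x)\|/s_k$, and (3.7) follows from (3.8). □

Theorem 3.4 also applies to systems of equations. Suppose that $\|g(x)\|>\epsilon\|F(x)\|$ whenever $0<\|F(x)\|\le r_0$, as happens under the nondegeneracy assumption of Nesterov (2007) with a suitable $\epsilon$. The algorithm must then stop with $\|F(x)\|\le\epsilon_F$. For quadratic systems, the global phase takes $O(Q^{2/3})$ iterations in place of Nesterov's $O(Q)$, apart from the logarithmic term.

The factor $\Delta/r_0$ in (3.6) shows that a large optimal residual reduces the term in $Q$. This has a consequence beyond least-squares.

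**Corollary 3.5** *Let $h:\mathbb R^n\to\mathbb R$ satisfy Assumption 3.1 with $\nu=3$, and let $L_1$ and a positive bound $\Delta_h\ge h(x_0)-\inf h$ be known. Then a point with $\|\nabla h(x)\|\le\epsilon$ can be found with*

$$C\left[L_3^{1/3}\Delta_h\epsilon^{-4/3}+\log\Lambda_h\,\log\log\big(\Lambda_h+\|\nabla h(x_0)\|/\epsilon\big)\right]$$

*evaluations of $h$, $\nabla h$ and $\nabla^2h$ and matrix factorizations, where $\Lambda_h=4+L_1\Delta_h\epsilon^{-2}+L_3^{1/3}\Delta_h\epsilon^{-4/3}$.*

**Proof.** Apply Theorem 3.4 with $m=1$ and

$$F=h-h(x_0)+r_0,\qquad r_0=2\Delta_h+L_1^2\Delta_h^3\epsilon^{-4},\qquad\epsilon_F=r_0/4.$$

As $F\ge r_0/2$, condition (1.2) means that $\|\nabla h(x)\|\le\epsilon$. Moreover, $\Delta\le\Delta_h$, $(\Delta_h/r_0)Q^{2/3}\le1$ and $\Lambda\le C\Lambda_h^3$. □

## 4 Beyond the Algorithm: A Lower Bound

A *Newton-type method* is any rule, deterministic or randomized, that successively chooses pairs $(x,u)\in\mathbb R^n\times\mathbb R^m$ and receives $F(x)$, $J(x)$ and $S(x,u)$. Each choice may depend measurably on all previous answers and on the problem constants. No restriction is placed on the work done between evaluations, and the output counts as an evaluation point. An iteration of Algorithm 2.1 uses a bounded number of such evaluations.

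The term $N$ in (3.6) is accounted for by known results. Our task is to show that $Q^{2/3}$ evaluations are needed even for quadratic $F$. Note that such an $F$ would be determined by a single evaluation that included the full tensor $F''$.

### 4.1 A difficult quadratic problem

Let $e_1,\ldots,e_T$ be orthonormal vectors of $\mathbb R^n$. In this section we write $x_j=\langle e_j,x\rangle$. For $1\le j<T$, put $v_j=(e_j+e_{j+1})/\sqrt2$, and consider the three orthonormal families

$$V_0=\{e_j\},\qquad V_1=\{v_j: j\text{ odd}\},\qquad V_2=\{v_j: j\text{ even}\}.$$

With $\beta_0=1$, $\beta_1=\beta_2=1/16$, $\kappa=(2000T)^{-1/2}$ and $\rho=3/(2\kappa)$, define

$$G_b(x)=x-\beta_b\sum_{v\in V_b}\langle v,x\rangle^2v\qquad(b=0,1,2),$$

$$F(x)=\big(\rho-\kappa\|x\|^2,\ x_1-1,\ G_0(x),\ G_1(x),\ G_2(x)\big)\in\mathbb R^{3n+2}. \tag{4.1}$$

We set $R=\|F(0)\|=\sqrt{4500T+1}$, and note that $\rho\le R$. The first component of $F$ is chosen to cancel the Gauss-Newton curvature of the last three, so that

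$$f(x)=\tfrac12\rho^2+\tfrac12\kappa^2\|x\|^4+\tfrac12(x_1-1)^2+\sum_{b=0}^2\sum_{v\in V_b}\Big(\tfrac12\beta_b^2\langle v,x\rangle^4-\beta_b\langle v,x\rangle^3\Big). \tag{4.2}$$

**Lemma 4.1** *We have $\|F(x)\|\ge0.9R$ for all $x$. If $\|g(x)\|\le1/200$, then $x_T\ge1/2$.*

**Proof.** Each term of the double sum in (4.2) is at least $-27/(32\beta_b^2)$. Hence $\|F\|^2\ge4066T$, which proves the first claim.

For the second, let $\alpha=2\kappa^2\|x\|^2$, $y_i=\langle v_i,x\rangle$ and $h_b(y)=-\beta_by^2(3-2\beta_by)$. Let $x_\perp$ be the component of $x$ orthogonal to all the $e_j$. The corresponding component of $g(x)$ is $\alpha x_\perp$, while

$$\gamma_j\stackrel{\rm def}{=}\langle e_j,g(x)\rangle=\alpha x_j+\mathbf 1_{\{j=1\}}(x_1-1)+h_0(x_j)+\frac{h_1(y_{j-1})+h_1(y_j)}{\sqrt2}.$$

Here terms with an index outside the range $1\le i<T$ are omitted. Suppose that $\|g(x)\|\le1/200$.

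We first show that $X=\max_j|x_j|<2$. Assume otherwise, and let $j$ attain the maximum. If $x_j=-X$, then $y_{j-1},y_j\le0$ and $\gamma_j\le h_0(-X)\le-28$. If $x_j=X$, then $0\le y_{j-1},y_j\le\sqrt2X$ and

$$\gamma_j\ge X^2\big(2X-3-6\sqrt2\beta_1\big)>1.$$

Both cases are impossible.

Next, $\alpha\le1/200$. If $\|x_\perp\|^2\ge T$, this follows from $\alpha\|x_\perp\|\le1/200$. Otherwise $\|x\|^2\le5T$, and it follows from the choice of $\kappa$.

Assume finally that $x_T<1/2$, and let $j$ be the first index with $x_j<1/2$. Then $h_0(x_j)\le-2x_j^2$ and $\alpha x_j\le1/400$. Also $h_1(y_i)\le-y_i^2/8$ for all $i$, because $|y_i|<2\sqrt2$. If $j=1$, we obtain $\gamma_1\le1/400-1/2$. If $j>1$, then $x_{j-1}\ge1/2$ and

$$\gamma_j\le\frac1{400}-2x_j^2-\frac{(x_{j-1}+x_j)^2}{24}\le\frac1{400}-\frac2{49}x_{j-1}^2<-\frac1{200}.$$

Either case contradicts the bound on $g(x)$. □

We need a version of this result for the scaled gradient that is stable under perturbation. A map $E$ is called *admissible* if it is homogeneous quadratic, its first two components vanish, and $\|E''\|\le\vartheta\stackrel{\rm def}{=}10^{-4}R^{-3}$.

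**Lemma 4.2** *Let $E$ be admissible, and let $\tilde F=F+E$ have Jacobian $\tilde J$. Then $\|\tilde F''\|\le3$ and $\|\tilde F(x)\|\ge R/2$ for all $x$. Moreover,*

$$\|\tilde J(x)^T\tilde F(x)\|\le\frac{\|\tilde F(x)\|}{1600R}\quad\text{implies}\quad\|x\|\le2R\ \text{ and }\ x_T\ge\tfrac12. \tag{4.3}$$

**Proof.** Since each $V_b$ is orthonormal, $\|F''\|\le2(\kappa^2+1+2\beta_1^2)^{1/2}$, and so $\|\tilde F''\|\le3$. Let $\Phi=\|\tilde F(x)\|$. The first component of $\tilde F$ gives

$$\|x\|^2\le\tfrac23\rho(\rho+\Phi).$$

If $\Phi\ge4R$, this yields $\|x\|\le\Phi/2$. As $\tilde F$ is quadratic, $\tilde J(x)x=2\tilde F(x)-2\tilde F(0)-\tilde J(0)x$, where $\|\tilde J(0)\|\le2$. Therefore

$$\langle\tilde F(x),\tilde J(x)x\rangle\ge\Phi\big(2\Phi-2R-2\|x\|\big)\ge\tfrac12\Phi^2.$$

Thus $\|\tilde J(x)^T\tilde F(x)\|\ge\Phi$, and the premise of (4.3) fails.

If $\Phi<4R$, then $\|x\|\le2R$. In this case $\|E(x)\|\le2\vartheta R^2$, $\|E'(x)\|\le2\vartheta R$ and $\|J(x)\|\le7R$. Lemma 4.1 gives $\Phi\ge R/2$, and

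$$\|\tilde J(x)^T\tilde F(x)-g(x)\|=\|E'(x)^T\tilde F(x)+J(x)^TE(x)\|\le22\vartheta R^3<\frac1{400}.$$

The premise of (4.3) then implies that $\|g(x)\|\le1/200$, and Lemma 4.1 applies. □

### 4.2 Concealing the chain

For a deterministic method one may take $E=0$ and $n=5T$. Each multiplier $u$ contains three blocks $u_0,u_1,u_2\in\mathbb R^n$. After the $k$-th query, choose $e_{k+1}$ orthogonal to $e_1,\ldots,e_k$ and to all points and blocks queried so far. The $k$-th answer then depends only on $e_1,\ldots,e_{k+1}$, and the first $T-1$ points have $x_T=0$.

This argument fails for randomized methods, since the Jacobian of (4.1) at a random point exposes all the $e_j$. The perturbation $E$ is used to prevent this.

**Lemma 4.3** *Let $K\ge1$ and $T=4K+1$, and let $n$ be sufficiently large in terms of $K$. For every Newton-type method there are $e_1,\ldots,e_T$ and an admissible $E$ with the following property. With probability at least $1/2$, none of the first $K$ points evaluated on $F+E$ satisfies both $\|x\|\le2R$ and $x_T\ge1/2$.*

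**Proof.** Let $e=(e_1,\ldots,e_T)$ be a uniformly random orthonormal family. Independently, let $W=(W_0,W_1,W_2)$ be three $n\times n\times n$ tensors with independent standard normal entries. Put

$$M_b=\beta_b\sum_{v\in V_b}v^{\otimes3},\qquad M=(M_0,M_1,M_2),\qquad\varsigma=\frac\vartheta{C_1\sqrt n},$$

and replace $G_b(x)$ by $x-(M_b+\varsigma W_b)[\cdot,x,x]$. A standard net argument shows that the trilinear norm of $W_b$ is at most $C\sqrt n$ with probability tending to one. For a suitable absolute constant $C_1$, the resulting perturbation $E$ is therefore admissible with probability tending to one as $n\to\infty$.

Fix the method's internal randomness, and give it $e_1$. Each query supplies four vectors $x,u_0,u_1,u_2$ of $\mathbb R^n$. Orthonormalize these as they arrive, substituting a new direction by a fixed rule in case of linear dependence. This produces $q_1,\ldots,q_{4K}$. Let $P_k$ be the projector onto the orthogonal complement of $q_1,\ldots,q_k$, with $P_0=I$, and let

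$$\Pi_k=P_{k-1}^{\otimes3}-P_k^{\otimes3},\qquad Y_k=\Pi_k(M+\varsigma W),$$

where $\Pi_k$ acts on each of the three tensors. The $\Pi_k$ are mutually orthogonal projectors.

The observations $Y_1,\ldots,Y_k$ determine every contraction of $M_b+\varsigma W_b$ with a vector in the span of $q_1,\ldots,q_k$. Together with $e_1$, they therefore determine the answers to the corresponding queries. It follows that $q_k$ is a function of $e_1,Y_1,\ldots,Y_{k-1}$. Conditionally on $e$ and $Y_1,\ldots,Y_{k-1}$, the projection $\Pi_kW$ is standard normal on the range of $\Pi_k$.

Denote the law of $(e,Y_1,Y_2,\ldots)$ by $\mathbb P$. Define a second law $\mathbb P'$ by the same rules, but with $Y_k=\Pi_k(M^{(k)}+\varsigma W)$. Here $M^{(k)}$ retains only the terms of $M$ whose vector $v$ lies in the span of $e_1,\ldots,e_{k+1}$. Let $I_k$ be the Kullback-Leibler divergence of $\mathbb P$ from $\mathbb P'$, restricted to $(e,Y_1,\ldots,Y_k)$, so that $I_0=0$. Let

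$$Z_k=\sum_{j>k}\langle e_j,q_k\rangle^2.$$

At most $2T$ terms are omitted from $M^{(k)}$, and each has its vector $v$ in the span of $e_{k+1},\ldots,e_T$. For such a vector, the Frobenius norm satisfies

$$\|\Pi_kv^{\otimes3}\|_{\rm F}^2=\|P_{k-1}v\|^6-\|P_kv\|^6\le3\langle v,q_k\rangle^2\le3Z_k.$$

The chain rule for the divergence, and the formula for the divergence between two normal laws with equal covariance, then give

$$I_k\le I_{k-1}+\frac{12T^2}{2\varsigma^2}\,\mathbb E_{\mathbb P}Z_k=I_{k-1}+\Gamma n\,\mathbb E_{\mathbb P}Z_k, \tag{4.4}$$

where $\Gamma=6T^2C_1^2/\vartheta^2$ does not depend on $n$.

Under $\mathbb P'$, the vector $q_k$ depends only on $e_1,\ldots,e_k$ and $W$. Given these, the remaining $e_j$ form a uniformly random orthonormal family in a space of dimension $n-k\ge n/2$. Hence $Z_k$ is stochastically dominated by the sum of the squares of $T-k$ coordinates of a uniformly random unit vector in that space. Multiplying this vector by an independent radius to make it standard normal, and using Jensen's inequality, we obtain that

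$$\mathbb E_{\mathbb P'}\exp(nZ_k/8)\le\mathbb E\exp(\chi^2_T/4)=2^{T/2}.$$

Since $Z_k$ is a function of $(e,Y_1,\ldots,Y_{k-1})$, the Donsker-Varadhan inequality $\mathbb E_{\mathbb P}U\le I_{k-1}+\log\mathbb E_{\mathbb P'}\exp U$ applies to $U=nZ_k/8$. It yields

$$n\,\mathbb E_{\mathbb P}Z_k\le8(I_{k-1}+T). \tag{4.5}$$

Combining (4.4) and (4.5) gives $I_k+T\le T(1+8\Gamma)^k$. Consequently,

$$\mathbb E_{\mathbb P}\sum_{k\le4K}Z_k\le\frac{8T^2(1+8\Gamma)^T}n.$$

Every evaluated point lies in the span of $q_1,\ldots,q_{4K}$, and $4K<T$. It therefore satisfies $x_T^2\le\|x\|^2\sum_kZ_k$. By Markov's inequality, $\sum_kZ_k<1/(16R^2)$ with probability tending to one, uniformly over methods. On this event, $\|x\|\le2R$ implies $x_T<1/2$. Averaging over the internal randomness, we conclude that some realization of $(e,W)$ with admissible $E$ has the stated property. □

### 4.3 The complexity of Newton-type methods

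We use the following result of Carmon et al. (2020, Section 5). There are absolute constants $\ell_1,\ell_2,\ell_3$ such that, for every $K\ge1$ and all sufficiently large $n$, there is a random smooth function $h:\mathbb R^n\to\mathbb R$ with these properties:

- $h(0)-\inf h\le12K$;
- the $p$-th derivative of $h$ is $\ell_p$-Lipschitz continuous, for $p=1,2,3$;
- for every randomized method with access to all derivatives of $h$, with probability at least $1/2$, the first $K$ iterates all satisfy $\|\nabla h\|>1/2$.

**Theorem 4.4** *There is an absolute constant $c>0$ for which the following holds. Let $L_1,r_0,\epsilon>0$, $L_\nu\ge0$ and $0<\epsilon_F<r_0/2$, and let $K$ be a positive integer with*

$$K\le c\big(\min(N,Q)+Q^{2/3}\big).$$

*For every Newton-type method there is a problem, of sufficiently large dimension, that satisfies Assumption 3.1 and $\|F(0)\|=r_0$, and on which, with probability at least $1/2$, none of the first $K$ evaluated points satisfies (1.2). If $K\le cQ^{2/3}$, the function $F$ can be taken quadratic.*

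**Proof.** Suppose first that $K\le2cQ^{2/3}$. Take $T=4K+1$, and consider the quadratic problems

$$x\mapsto\frac{r_0}R\,\tilde F(x/a),\qquad a=\sqrt{\frac{3r_0}{RL_1}}.$$

By Lemma 4.2, they satisfy Assumption 3.1 for every $L_\nu\ge0$, and their residual norm is everywhere at least $r_0/2>\epsilon_F$. The second condition in (1.2) implies the premise of (4.3) at $x/a$, provided

$$\epsilon\le\frac{r_0}{1600R^2a},\qquad\text{that is,}\qquad Q\ge3\cdot1600^2R^3.$$

Since $R^2\le CK$, this holds when $c$ is small enough. The conclusion follows from (4.3) and Lemma 4.3.

Otherwise $K\le2c\min(N,Q)$. Take $m=1$ and

$$F(x)=r_0+2\epsilon a\big(h(x/a)-h(0)\big),\qquad a=\max\left[\frac{2\ell_1\epsilon}{L_1},\ \Big(\frac{2\ell_\nu\epsilon}{L_\nu}\Big)^{1/\nu}\right].$$

Assumption 3.1 holds by the choice of $a$. For small $c$ we have $24\epsilon aK\le r_0/2$, and so $F\ge r_0/2$. Condition (1.2) then requires $\|\nabla h(x/a)\|\le1/2$, and the quoted result completes the proof. □

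When $N\le Q$ and $\epsilon_F<r_0/2$, Theorems 3.4 and 4.4 thus determine the worst-case evaluation complexity of Newton-type methods, over problems of arbitrary dimension. It is of order $N+Q^{2/3}$, up to the additive logarithmic term in (3.6).

## 5 Conclusions and perspectives

We have given a second-order variant of the RER algorithm that exploits negative curvature, allows nonzero residuals and rank-deficient Jacobians, and needs only standard linear algebra. Under Assumption 3.1, its complexity retains the near independence of $\|J\|$ that motivates the use of the unsquared residual. With Lipschitz continuous third derivatives, it is of order $\epsilon^{-4/3}$. The quadratic example of Section 4 shows that no Newton-type method can improve this order in high dimension.

Some questions remain open. The example has a nonzero residual, and we do not know whether $Q^{2/3}$ evaluations are also necessary for uniformly nondegenerate quadratic systems. For randomized methods, our proof requires a dimension that is at least exponential in $Q^{2/3}$, whereas a dimension of order $Q^{2/3}$ suffices for deterministic ones. Finally, the constants in Algorithm 2.1 were chosen for the analysis. A practical version would use longer searches in Steps 3 and 4, and no numerical evaluation has been carried out.

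## References

A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. *Proceedings of the 29th Conference on Learning Theory*, 2016.

S. Bellavia, C. Cartis, N. I. M. Gould, B. Morini, and Ph. L. Toint. Convergence of a regularized Euclidean residual algorithm for nonlinear least-squares. *SIAM Journal on Numerical Analysis*, **48**(1), 1–29, 2010.

E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, **163**, 359–368, 2017.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *Proceedings of the 34th International Conference on Machine Learning*, 2017.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 71–120, 2020.

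C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization. *SIAM Journal on Optimization*, **23**(3), 1553–1574, 2013.

C. Cartis and W. Zhu. Second-order methods for quartically-regularised cubic polynomials, with applications to high-order tensor methods. arXiv:2308.15336, 2023.

N. I. M. Gould, T. Rees, and J. A. Scott. Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems. *Computational Optimization and Applications*, **73**, 1–35, 2019.

O. Hinder. Cutting plane methods can be extended into nonconvex optimization. *Proceedings of the 31st Conference on Learning Theory*, 2018.

Y. Nabou and I. Necoara. Efficiency of higher-order algorithms for minimizing composite functions. *Computational Optimization and Applications*, **87**, 441–473, 2024.

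Yu. Nesterov. Modified Gauss-Newton scheme with worst-case guarantees for global performance. *Optimization Methods and Software*, **22**(3), 469–483, 2007.

Yu. Nesterov. Superfast second-order methods for unconstrained convex optimization. *Journal of Optimization Theory and Applications*, **191**, 1–30, 2021.

Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, **108**(1), 177–205, 2006.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proceedings of the 50th ACM Symposium on Theory of Computing*, 2018.

N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
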